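\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemme}{Lemma}
\newtheorem{rmq}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\Q}{\mathcal Q}
\newcommand{\te}{\tilde\epsilon}
\newcommand{\step}[1]{\paragraph{$\diamond$ #1}}

\title{Which matrices are asymptotic covariances of least squares\\
in weak FARIMA models?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least squares estimator of a FARIMA model with uncorrelated mixing errors
is asymptotically normal, with a covariance matrix $\Omega$ that depends on the
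law of the errors. We determine exactly which matrices occur. Apart from
positive semidefiniteness there is one constraint: the range of $\Omega$
contains an explicit vector. Thus the estimator of the memory parameter never
degenerates, although $\Omega$ may have rank one. The smallest asymptotic
variance of this estimator is of order $1/m$ for $m$-dependent errors, and is
$e^{-\Theta(C)}$ when the absolute fourth cumulants sum to at most $C$. In a
degenerate direction, $n/\log n$ times the estimation error converges to an
explicit constant. If that constant is not zero, the self-normalized statistic
converges to $3$. The existing joint self-normalized limit theorems therefore
need an additional hypothesis, whereas the interval for the memory parameter is
always valid.

\medskip\noindent
\emph{AMS subject classifications:} Primary 62M10; secondary 60G10, 62F12.\\
\emph{Keywords:} Weak FARIMA models; Least squares; Singular information
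matrix; Cumulants; Self-normalization.
\end{abstract}

\section{Introduction}

Fractionally integrated ARMA processes \cite{GJ,Hos} are the usual parametric
description of long memory. A centered stationary process $(X_t)_{t\in\Z}$ is
FARIMA$(p,d_0,q)$ if
\begin{equation}\label{model}
a(L)(1-L)^{d_0}X_t=b(L)\epsilon_t ,
\end{equation}
where $L$ is the lag operator, $|d_0|<1/2$, $a(z)=1-\sum_{i=1}^pa_iz^i$ and
$b(z)=1-\sum_{i=1}^qb_iz^i$. The estimators and statistics considered below
are scale invariant, so we normalize the noise.
\begin{itemize}
\item[\bf (A0):] $\E\epsilon_t=0$, $\E\epsilon_t^2=1$ and
$\E\epsilon_s\epsilon_t=0$ for $s\ne t$.
\end{itemize}
The model is called strong if the noise is iid, semi-strong if it is a
martingale difference, and weak in general.

Boubacar Ma\"inassara, Esstafa and Saussereau \cite{BES} proved that, under a
mixing condition, the least squares estimator (LSE) of a weak model is
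asymptotically normal with covariance $\Omega=J^{-1}IJ^{-1}$. The matrix $J$
is the same for all noises, but $I$ is not. In their simulations a dependent
noise improves the estimate of one coefficient and worsens that of another. We
ask how far this can go: \emph{for a fixed value of the parameter, which
matrices $\Omega$ can the noise produce?} In particular, can $\Omega$ be
singular? This matters for inference, because the self-normalized confidence
region of \cite{BES} rests on the positive definiteness of $\Omega$, which is
used there but not proved.

Earlier work computes or estimates $\Omega$ for a given noise. Romano and Thombs
\cite{RT} showed that dependence changes the asymptotic variance of the sample
autocorrelations of a white noise. The weak ARMA theory is due to Francq and
Zako\"ian \cite{FZ}, and formulas and estimators for $I$ are given in
\cite{BCF}. Under long memory, the same matrix $\Omega$ appears for the Whittle
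estimator \cite{Shao} and for a one-step estimator \cite{BBES}. McLeod
\cite{McL} characterized the invertibility of the Fisher information of an ARMA
model, which settles our question about singularity for strong ARMA models but
says nothing about $I$ in the weak case. Self-normalization \cite{Lob,ShaoSN}
takes a nondegenerate invariance principle as a hypothesis. We know of no
description of the set of possible matrices, and of no result that separates
the memory parameter from the ARMA parameters in this respect.

This paper makes three contributions. First, Theorem~\ref{range} gives the
complete answer, for weak and for semi-strong models. The only obstruction in
the weak case comes from the divergence of the harmonic series. Second,
Theorem~\ref{small} measures this obstruction by upper and lower bounds of the
same order. Third, Theorems~\ref{rate} and~\ref{sn} describe the LSE and the
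self-normalized statistic without assuming that $\Omega$ is invertible. They
show that Theorems~5 and~6 of \cite{BES} do not hold under their stated
hypotheses, and that the self-normalized interval for $d_0$ is nevertheless
correct.

Section~\ref{s2} describes the possible matrices and Section~\ref{s3} treats
inference. An example is worked out in Section~\ref{s4}, Section~\ref{s5}
concludes, and Section~\ref{s6} contains all the proofs.

\section{The asymptotic covariance of the least squares estimator}\label{s2}

\subsection{Notations and assumptions}

Put $k=p+q+1$ and $\theta_0=(a_1,\dots,a_p,b_1,\dots,b_q,d_0)'$. Let $e$ be
the last vector of the canonical basis of $\R^k$. For a parameter $\theta$ with
polynomials $a_\theta,b_\theta$ and last coordinate $d$, set
\[
\psi_\theta(z)=\frac{a_\theta(z)}{b_\theta(z)}(1-z)^d
=\sum_{j\ge0}\gamma_j(\theta)z^j,
\qquad
\te_t(\theta)=\sum_{j=0}^{t-1}\gamma_j(\theta)X_{t-j}.
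\]
The LSE $\hat\theta_n$ minimizes $\sum_{t=1}^n\te_t^2(\theta)$ over the compact
set $\Theta$ used in \cite{BES}. On this set the roots of $a_\theta b_\theta$
have modulus at least some fixed number larger than $1$, and
$d\in[d_1,d_2]\subset\,]-1/2,1/2[$ with $d_1>d_0-1/2$. We keep the labels of
\cite{BES} for the assumptions.
\begin{itemize}
\item[\bf (A1):] The polynomials $a$ and $b$ are coprime, have degrees $p$ and
$q$, and do not vanish on the closed unit disk.
\item[\bf (A2):] The noise is strictly stationary and ergodic.
\item[\bf (A3):] $\theta_0$ is an interior point of $\Theta$.
\item[\bf (A4):] For some $\nu\in\,]0,1]$, $\E|\epsilon_0|^{4+\nu}<\infty$ and
the strong mixing coefficients of the noise satisfy
$\sum_h(h+1)^2\alpha(h)^{\nu/(4+\nu)}<\infty$.
\item[\bf (A4'):]
$C_4:=\sum_{i,j,l\in\Z}|\cum(\epsilon_0,\epsilon_i,\epsilon_j,\epsilon_l)|<\infty$.
\item[\bf (A5):] On some neighborhood of zero, the law of $\epsilon_0$ has a
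positive density.
\end{itemize}
Throughout, $\theta_0$ is fixed and {\bf (A1)} and {\bf (A3)} hold. We call a
noise \emph{admissible} if it satisfies {\bf (A0)}, {\bf (A2)} and {\bf (A4)}.
An admissible noise satisfies {\bf (A4')} (see \cite{DL,BES}).

The gradient of $\log\psi_\theta$ at $\theta_0$ is
\begin{equation}\label{Lambda}
\Lambda(z)=\sum_{j\ge1}\Lambda_jz^j=
\Big(\frac{-z}{a(z)},\dots,\frac{-z^p}{a(z)},
\frac{z}{b(z)},\dots,\frac{z^q}{b(z)},\log(1-z)\Big)'.
\end{equation}
The first $p+q$ coordinates of $\Lambda_j$ decay exponentially, and the last
one is $-1/j$. Let
\[
Z_t=\Lambda(L)\epsilon_t,\quad H_t=2\epsilon_tZ_t,\quad S_n=\sum_{t=1}^nH_t,\quad
J=2\sum_{j\ge1}\Lambda_j\Lambda_j',\quad I=\lim_{n\to\infty}\frac{\Var(S_n)}n .
\]
By {\bf (A1)} the rational coordinates of $\Lambda(z)$ are linearly
independent, and the last coordinate is not rational. Hence the $\Lambda_j$
span $\R^k$ and $J$ is invertible. Theorem~2 of \cite{BES} states that, for
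every admissible noise,
\begin{equation}\label{clt}
\sqrt n(\hat\theta_n-\theta_0)\xrightarrow[n\to\infty]{\text{in law}}
\mathcal N(0,\Omega),\qquad\Omega=J^{-1}IJ^{-1}.
\end{equation}
In the strong case $\Omega=2J^{-1}$.

\subsection{The possible matrices}

Let $v=J^{-1}e$. Its last coordinate $v_k=e'J^{-1}e$ is positive.

\begin{thm}[Characterization]\label{range}
Let $\Omega_0$ be a symmetric $k\times k$ matrix.
\begin{enumerate}
\item[(i)] There is an admissible noise with $\Omega=\Omega_0$ if and only if
$\Omega_0$ is positive semidefinite and $v$ belongs to its range. The noise can
then be chosen bounded, exponentially mixing and satisfying {\bf (A5)}.
\item[(ii)] There is an admissible martingale difference satisfying {\bf (A5)}
with $\Omega=\Omega_0$ if and only if $\Omega_0$ is positive definite.
\end{enumerate}
\end{thm}
We prove this in Subsection~\ref{p1}.

\begin{rmq}
By (i), a contrast $x'\hat\theta_n$ has zero asymptotic variance for some
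admissible noise if and only if $x'v=0$. This says that in the strong model the
contrast is asymptotically uncorrelated with $\hat d_n$. The choice
$\Omega_0=vv'$ makes all these contrasts degenerate at once. On the other hand
$\Omega_{kk}$, the asymptotic variance of $\hat d_n$, is always positive.
\end{rmq}

Although it cannot vanish, $\Omega_{kk}$ can be arbitrarily small. The next
result, proved in Subsection~\ref{p2}, shows how much dependence this requires.

\begin{thm}[Smallest variance of $\hat d_n$]\label{small}
There is a constant $K$, depending only on $\theta_0$, such that for all large
$m$ and $C$
\begin{align*}
\frac1{Km}&\le\inf\{\Omega_{kk}:\ \epsilon\text{ admissible and $m$-dependent}\}
\le\frac Km,\\
e^{-KC}&\le\inf\{\Omega_{kk}:\ \epsilon\text{ admissible and }C_4\le C\}
\le e^{-C/K}.
\end{align*}
\end{thm}

The necessity in Theorem~\ref{range}(i) and the two lower bounds use
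{\bf (A4)} only through {\bf (A4')}. They therefore also apply under the
assumptions made in \cite{Shao} for the Whittle estimator. Some restriction on
the dependence is needed, as we show in Subsection~\ref{p3}.

\begin{prop}\label{RS}
There is a noise with values in $\{-1,1\}$ satisfying {\bf (A0)} and
{\bf (A2)} for which $\|S_n\|\le K\log^2n$ for all $n\ge2$, with $K$
nonrandom. In particular $I=0$.
\end{prop}

\section{Inference when $\Omega$ may be singular}\label{s3}

\subsection{The rate of convergence in a degenerate direction}

Suppose that $\Omega x=0$ and put $c=J^{-1}x$. Then $Ic=0$, and $c_k=x'v=0$ by
Theorem~\ref{range}. Define
\[
\beta(x)=\frac{2d_0\tan(\pi d_0)}{\pi}
\left(\frac{c_{p+1}+\dots+c_{p+q}}{b(1)}-\frac{c_1+\dots+c_p}{a(1)}\right).
\]

\begin{thm}\label{rate}
If the noise is admissible and $\Omega x=0$, then
\[
\frac n{\log n}\,x'(\hat\theta_n-\theta_0)
\xrightarrow[n\to\infty]{\PP}-\beta(x).
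\]
\end{thm}
The proof is in Subsection~\ref{p4}. The limit does not depend on the noise.
It is caused by the replacement of $X_0,X_{-1},\dots$ by zeros in the
residuals, which is negligible in \eqref{clt} but becomes the leading term
here.

\subsection{Self-normalization}

Let $\hat H_t=2\te_t(\hat\theta_n)\partial_\theta\te_t(\hat\theta_n)$ and
$\hat J_n=\frac2n\sum_{t=1}^n\partial_\theta\te_t(\hat\theta_n)
\partial_\theta\te_t(\hat\theta_n)'$. With $U_t=-J^{-1}H_t$ and $\bar U_n$ its
sample mean, the normalization matrix of \cite{BES} is
\[
P_n=\frac1{n^2}\sum_{t=1}^n\Big(\sum_{j=1}^t(U_j-\bar U_n)\Big)
\Big(\sum_{j=1}^t(U_j-\bar U_n)\Big)'.
\]
Its observable version $\hat P_n$ uses $-\hat J_n^{-1}\hat H_t$ in place of
$U_t$. Write $\Delta_n=\hat\theta_n-\theta_0$ and
\[
T_n(x)=\frac{n(x'\Delta_n)^2}{x'\hat P_nx},\qquad
W_n=n\Delta_n'P_n^{-1}\Delta_n,\qquad
\hat W_n=n\Delta_n'\hat P_n^{-1}\Delta_n ,
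\]
with the value $+\infty$ when an inverse does not exist. For a standard
Brownian motion $B$ in $\R^l$ with bridge $B^\circ(r)=B(r)-rB(1)$, Lobato's
variable \cite{Lob} is
$\mathcal U_l=B(1)'(\int_0^1B^\circ(r)B^\circ(r)'dr)^{-1}B(1)$.

\begin{thm}\label{sn}
Let the noise be admissible.
\begin{enumerate}
\item[(i)] If $\Omega x\neq0$, then $T_n(x)\to\mathcal U_1$ in law. This holds
whenever $x'v\ne0$, and in particular for the memory parameter, $x=e$.
\item[(ii)] If $\Omega x=0$ and $\beta(x)\ne0$, then $T_n(x)\to3$ and
$W_n\to\infty$ in probability.
\end{enumerate}
\end{thm}

Theorems~5 and~6 of \cite{BES} assert that $W_n$ and $\hat W_n$ converge in law
to $\mathcal U_k$ for every admissible noise satisfying {\bf (A5)}.

\begin{cor}\label{fail}
If $d_0\ne0$ and $p+q\ge1$, there is a bounded, exponentially mixing,
admissible noise satisfying {\bf (A5)} for which neither $W_n$ nor $\hat W_n$
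converges in law to $\mathcal U_k$.
\end{cor}
Both statements are proved in Subsection~\ref{p5}. By
Theorem~\ref{range}(ii), {\bf (A5)} does exclude a singular $\Omega$ in
semi-strong models.

\section{An illustration}\label{s4}

Consider $(1-a_1L)(1-L)^{d_0}X_t=\epsilon_t$ with $0<|a_1|<1$, and put
$\ell=-a_1^{-1}\log(1-a_1)>0$. Then
\[
J=2\begin{pmatrix}(1-a_1^2)^{-1}&\ell\\ \ell&\pi^2/6\end{pmatrix},
\qquad v\text{ is proportional to }
\begin{pmatrix}-\ell\\(1-a_1^2)^{-1}\end{pmatrix}.
\]
The possible values of $\Omega$ are the positive definite matrices and the
matrices $svv'$ with $s>0$. Both coordinates of $v$ are nonzero, so the
marginal intervals based on $T_n$ for $a_1$ and for $d_0$ are valid for every
admissible noise. When $\Omega=svv'$, the two estimators have asymptotic
correlation $-1$ and
\[
\frac n{\log n}\left(\frac{\hat a_{1,n}-a_1}{1-a_1^2}+\ell\,(\hat d_n-d_0)\right)
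\xrightarrow[n\to\infty]{\PP}\frac{d_0\tan(\pi d_0)}{\pi(1-a_1)} .
\]
If moreover $d_0\ne0$, the joint statistic does not have the limit
$\mathcal U_2$, although both marginal statistics have the limit
$\mathcal U_1$.

\section{Conclusion}\label{s5}

A mixing white noise can remove the first order sampling error from all the ARMA
estimating equations at once, but never from the equation for the memory
parameter. Nothing else restricts the asymptotic covariance. Inference on $d_0$
thus needs no nondegeneracy assumption, while joint inference does. We have not
identified the limit law of $T_n(x)$ when $\Omega x=0$ and $\beta(x)=0$.

\section{Proofs}\label{s6}

The letter $K$ denotes positive constants that never depend on $m$, $n$ or $t$.
In Subsection~\ref{p2} they depend only on $\theta_0$. We write $\|\cdot\|_r$
for the norm of $\mathbb L^r$, and we identify a power series with its sequence
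of coefficients. Auxiliary notation is local to each proof.

\subsection{Preliminary results}

In this subsection we assume {\bf (A0)}, {\bf (A2)} and {\bf (A4')}. Let
$\mathcal H$ be the closed linear span of the noise. A family $(V_s)$ in
$\mathcal H$ is \emph{Bessel with bound $K_0$} if
$\|\sum x_sV_s\|_2\le K_0\|x\|_{\ell^2}$ for all finitely supported $x$. If
$(V_s)_{s\in\Z}$ has bound $K_0$, then $(f(L)V_s)$ has bound
$K_0\|f\|_{\ell^1}$.

\begin{lemme}\label{var}
For $V\in\mathcal H$ we have $\|V\|_4^4\le(3+C_4)\|V\|_2^4$. If
$(V_s)_{1\le s\le t}$ is Bessel with bound $K_0$ and $Y_s\in\mathcal H$, then
\[
\Var\Big(\sum_{s=1}^tV_sY_s\Big)\le(2+C_4)K_0^2\sum_{s=1}^t\|Y_s\|_2^2 .
\]
\end{lemme}
\begin{proof}
By {\bf (A0)},
\begin{equation}\label{cov}
\Cov(\epsilon_i\epsilon_j,\epsilon_u\epsilon_w)
=\mathbf 1_{i=u,\,j=w}+\mathbf 1_{i=w,\,j=u}
+\cum(\epsilon_i,\epsilon_j,\epsilon_u,\epsilon_w).
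\end{equation}
For a finitely supported matrix $A$, the inequality
$2|A_{ij}A_{uw}|\le A_{ij}^2+A_{uw}^2$ then gives
$\Var(\sum A_{ij}\epsilon_i\epsilon_j)\le(2+C_4)\sum A_{ij}^2$. Matrices of rank
one give the first claim. By $\mathbb L^4$ continuity, the variance bound
extends to finite sums of products of two elements of $\mathcal H$. Finally,
the $j$-th column of the matrix of $\sum_sV_sY_s$ is the coefficient sequence
of $\sum_s\E[Y_s\epsilon_j]V_s$. Its squared norm is at most
$K_0^2\sum_s\E[Y_s\epsilon_j]^2$, and we sum over $j$.
\end{proof}

\begin{lemme}\label{form}
For square summable $f=(f_j)_{j\ge1}$ and $g=(g_j)_{j\ge1}$,
\[
\Q(f,g):=\lim_{n\to\infty}\frac1n
\Cov\Big(\sum_{t=1}^n\epsilon_tf(L)\epsilon_t,\sum_{t=1}^n\epsilon_tg(L)\epsilon_t\Big)
=\sum_jf_jg_j+\sum_{j,l}\mathcal K_{jl}f_jg_l ,
\]
where
$\mathcal K_{jl}=\sum_h\cum(\epsilon_0,\epsilon_{-j},\epsilon_h,\epsilon_{h-l})$.
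Moreover, for every $N\ge1$,
\begin{equation}\label{key}
\Q(f,f)\ge\frac{\big(\sum_{j\le N}|f_j|-C_4\sup_j|f_j|\big)_+^2}{N+C_4}.
\end{equation}
In particular $\Q(f,f)>0$ whenever $\sum_j|f_j|=\infty$.
\end{lemme}
\begin{proof}
The first formula, a classical one of Bartlett type, follows from \eqref{cov}
for finitely supported sequences. It extends to $\ell^2$ by Lemma~\ref{var} and
the bound $\sum_{j,l}|\mathcal K_{jl}|\le C_4$. Now take
$g_j=\mathrm{sign}(f_j)\mathbf 1_{j\le N}$. Then
$\Q(f,g)\ge\sum_{j\le N}|f_j|-C_4\sup_j|f_j|$ and $\Q(g,g)\le N+C_4$. The form
$\Q$ is positive semidefinite, so \eqref{key} follows from the Cauchy--Schwarz
inequality.
\end{proof}

\subsection{Proof of Theorem \ref{range}}\label{p1}

Put $M=J\Omega_0J$. Then $\Omega=\Omega_0$ is equivalent to $I=M$, and $v$ is
in the range of $\Omega_0$ if and only if $e$ is in the range of $M$.

\step{Step 1: necessity.}
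For $c\in\R^k$ we have $c'Ic=4\Q(c'\Lambda,c'\Lambda)$. If $c_k\ne0$, then
$|c'\Lambda_j|\sim|c_k|/j$, so $c'Ic>0$ by Lemma~\ref{form}. Hence
$\ker I\subset e^\perp$, which means that $e$ is in the range of $I$.

If the noise is a martingale difference, so is $(H_t)$, and
$c'Ic=4\E[\epsilon_0^2(c'Z_0)^2]$. Under {\bf (A5)}, $\epsilon_0\ne0$ a.s. Thus
$c'Ic=0$ forces $c'Jc=2\E(c'Z_0)^2=0$, that is $c=0$.

\medskip
Steps 2 to 5 prove sufficiency in (i). The noise will be a concatenation of
finite words, which we call packets. Each packet, read as a polynomial, is
divisible by $ab$, so that different packets interact only through the last
coordinate of $H_t$.

\step{Step 2: random trigonometric polynomials with mean one.}
Let $\mathcal A$ be the Banach algebra of series $F=\sum_{j\in\Z}F_jz^j$ on the
unit circle with real coefficients and finite norm
$\|F\|_{\mathcal A}=\sum(1+|j|)|F_j|$. For even $F$, meaning $F_j=F_{-j}$, set
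$\chi(F)=2\sum_{j\ge1}F_j\Lambda_j$. The linear map $\chi$ is continuous and
onto $\R^k$, and $\chi(1)=0$. For a real polynomial $w$,
\begin{equation}\label{own}
\chi(|w|^2)=2\sum_{i<j}\Lambda_{j-i}w_iw_j .
\end{equation}

Let $\mathcal T_n$ be the $(n+1)$-dimensional space of products $|ab|^2g$,
where $g$ is an even trigonometric polynomial of degree at most $n$. The
Fourier coefficients of $|ab|^{-2}$ decay exponentially, so
$\bigcup_n\mathcal T_n$ is dense among the even elements of $\mathcal A$.
Therefore $\chi(\mathcal T_{n_0})=\R^k$ for some $n_0$. Fix a linear map
$R:\R^k\to\mathcal T_{n_0}$ with $\chi R=\mathrm{Id}$.

Let $g_n$ be the $n$-th Fourier sum of $|ab|^{-2}$, and put
$\Phi_n=(\mathrm{Id}-R\chi)(|ab|^2g_n)$ for $n\ge n_0$. For some
$\rho\in\,]0,1[$,
\[
\Phi_n\in\mathcal T_n,\qquad\chi(\Phi_n)=0,\qquad
\|\Phi_n-1\|_{\mathcal A}\le K\rho^{2n}.
\]
We remove the truncation bias by a random truncation, in the manner of Rhee and
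Glynn \cite{RG}. Let $m\ge\max(n_0,k)$ be a large integer. Let $N$ take the
value $n>m$ with probability $\varpi_n=(1-\rho)\rho^{n-m-1}$, and put
$\Psi_N=\Phi_m+(\Phi_N-\Phi_{N-1})/\varpi_N$. Then
\[
\Psi_N\in\mathcal T_N,\qquad\chi(\Psi_N)=0,\qquad\E\Psi_N=1,\qquad
\|\Psi_N-1\|_{\mathcal A}\le K\rho^{2m}.
\]
Write $\mu=\E(N+k)$, so that $\mu=m+\mathrm O(1)$.

Since $e$ is in the range of $M$, there is $s_0>0$ such that $M-s_0ee'$ is
positive semidefinite. Let $s\in[0,s_0]$; it will be chosen in Step 5. Let
$(N^+,V^+)$ and $(N^-,V^-)$ be independent pairs such that $N^\pm$ has the law
of $N$ and, given $N^\pm$, $V^\pm$ is uniform on the ball
$\{V\in\mathcal T_{N^\pm}:\|V\|_{\mathcal A}\le1/m\}$. Let $\xi$ be independent
of them and uniform on $\{-1,1\}^k$. Define
\[
Y=\Big(\frac5{18\mu}\Big)^{1/2}(M-see')^{1/2}\xi,\qquad
F^\pm=\Psi_{N^\pm}+V^\pm+R\Big(Y-\frac12\chi(V^++V^-)\Big).
\]
Then $F^\pm\in\mathcal T_{N^\pm}$. For $m$ large, uniformly in $s$,
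\begin{equation}\label{F}
\E F^\pm=1,\qquad\chi(F^+)+\chi(F^-)=2Y,\qquad\|F^\pm-1\|_{\mathcal A}\le1/2 .
\end{equation}
The map $R\chi$ is a projection of $\mathcal T_{N^\pm}$, so
$\mathrm{Id}-R\chi/2$ is invertible. Consequently, given $N^\pm$, the law of
$F^\pm$ is absolutely continuous on $\mathcal T_{N^\pm}$.

\step{Step 3: factorization.}
We omit the superscript $\pm$. By \eqref{F}, $F>0$ on the circle. The
Fej\'er--Riesz theorem gives $F=|w|^2$ with $w=abu$, where $u$ is a real
polynomial of degree at most $N$, without zeros on the closed disk, and
$u(0)>0$. Let $\ell_j$ be the Fourier coefficients of $\log F$. Then
\[
w=\exp\Big(\ell_0/2+\sum_{j\ge1}\ell_jz^j\Big),
\]
because both sides are analytic in the disk, continuous and zero-free on its
closure, positive at $0$, and have the same modulus on the circle. Since
$\|\log F\|_{\mathcal A}\le\log2$, we get
\begin{equation}\label{w}
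\|w\|_{\mathcal A}\le\sqrt2 ,
\end{equation}
and $w$ depends continuously on $s$.

Almost surely, none of $w_0,\dots,w_{N+p+q}$ vanishes. Indeed, since $ab$ has
degree $p+q\le N$, each of them is a nonzero linear form in $u\in\R^{N+1}$. The
smooth map $u\mapsto|abu|^2$ from $\R^{N+1}$ to $\mathcal T_N$ sends a
hyperplane to a null set, and $F$ has a density given $N$.

\step{Step 4: the noise.}
Independently of the above, let $A$ be uniform on $]0,\sqrt3[$ and let
$\sigma^+,\sigma^-$ be independent symmetric signs. Thus $\E A^2=1$ and
$\E A^4=9/5$. A \emph{cycle} consists of the two packets
\[
\sqrt\mu\,A\,\sigma^\pm\,(w_0^\pm,\dots,w^\pm_{N^\pm+p+q}),
\]
written one after the other. Its mean length is $2\mu$. Let $(\epsilon_t)$ be
the stationary version of a two-sided concatenation of iid cycles: the cycle
covering time $0$ is biased by its length, and the origin is uniform within it.
This bias does not affect the variables $A$, $\xi$ and $\sigma^\pm$.

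By \eqref{w}, $|\epsilon_t|\le\sqrt{6\mu}$. The cycle length is aperiodic and
has an exponential moment. The renewal process can therefore be coupled with
its stationary version in a time that has an exponential moment \cite{Lin}, and
the noise is mixing at an exponential rate.

Because of the signs, $\E\epsilon_t=0$ and products of entries from different
packets have mean zero. Hence, for $j\ge0$,
\[
\E\epsilon_0\epsilon_j=\frac1{2\mu}\E\big[\mu A^2(F_j^++F_j^-)\big]
=\mathbf 1_{j=0}.
\]
Finally, $\epsilon_0$ is the product of a uniform variable on
$]-\sqrt3,\sqrt3[$ and an independent variable which is a.s.\ nonzero by
Step~3. So the noise is admissible and satisfies {\bf (A5)}.

\step{Step 5: computation of $I$.}
Consider the sum of $H_t=2\sum_{u<t}\Lambda_{t-u}\epsilon_u\epsilon_t$ over the
times $t$ of one cycle. By \eqref{own} and \eqref{F}, the pairs $(u,t)$ lying
in the same packet contribute $2\mu A^2Y$.

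The series $z^iw/a$ for $i\le p$ and $z^iw/b$ for $i\le q$ are polynomials of
degree at most $N+p+q$. Thus a packet contributes nothing to the first $p+q$
coordinates of $Z_t$ once it has ended.

For the last coordinate, number the packets in time order, with polynomials
$w^{(i)}$, amplitudes $A_i$ and signs $\sigma_i$. Let $D\ge(i-i')m$ be the
distance between the starting times of packets $i'<i$. Their interaction is
$\sigma_i\sigma_{i'}B_{ii'}$, where
\[
B_{ii'}=-2\mu A_iA_{i'}\sum_{j,l}\frac{w^{(i)}_jw^{(i')}_l}{D+j-l}.
\]
Here $0\le l<D$, so $(D+j-l)^{-1}\le(1+l)/D$. Then \eqref{w} gives
$|B_{ii'}|\le12\mu/D\le K/(i-i')$.

The sum over the cycle is therefore $2\mu A^2Y+Ce$, where $C$ is the sum of
$\sigma_i\sigma_{i'}B_{ii'}$ over the two packets $i$ of the cycle and all
$i'<i$. Distinct products of signs are orthogonal, and the $B_{ii'}$ do not
depend on the signs. Hence, given all the lengths, the terms $2\mu A^2Y$ and
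$C$ of all the cycles are centered and mutually orthogonal. Moreover
$\E^0C^2\le K$, where $\E^0$ refers to iid cycles and $K$ does not depend on
$s$.

The same bounds show that, for fixed $m$, $H_t$ has a bounded second moment
given the lengths. So $S_n$ differs from the sum over the cycles that start in
$\{1,\dots,n\}$ by two boundary terms that are bounded in $\mathbb L^2$. As
cycles start at rate $1/(2\mu)$,
\[
I=\frac{4\mu^2\,\E A^4\,\E YY'+\E^0C^2\,ee'}{2\mu}=M-see'+\varphi(s)ee',
\qquad\varphi(s)=\frac{\E^0C^2}{2\mu}.
\]
The function $\varphi$ is continuous by dominated convergence, and
$0\le\varphi\le K/m$. For $m$ large it maps $[0,s_0]$ into itself, so it has a
fixed point $s$. For this $s$ we have $I=M$, which proves (i).

\step{Step 6: sufficiency in (ii).}
Let $M$ be positive definite. Choose $r$ such that the matrix
$\underline\Lambda=(\Lambda_1,\dots,\Lambda_r)$ has rank $k$. Let $(\zeta_t)$ be
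iid standard Gaussian, and let $(V_t)$ be an independent iid uniform sequence.
For $l\ge r$ and $\eta\in\,]0,1[$, put
\[
B_t=(1-\eta)(2l+1)\,\mathbf 1\{V_t=\max_{|u-t|\le l}V_u\}.
\]
Then $\E B_0=1-\eta$, and $B_0B_j=0$ for $1\le|j|\le l$. For $|j|>l$, keeping
only two disjoint one-sided windows gives
$\E B_0B_j\le(2l+1)^2/(l+1)^2\le4$.

Given a positive definite $r\times r$ matrix $\Sigma$, take the uniform density
on the centered ellipsoid with covariance $\Sigma/\eta$. Let $h$ be its ratio
to the standard Gaussian density; $h$ is bounded. With
$\underline\zeta_t=(\zeta_{t-1},\dots,\zeta_{t-r})'$, define
\[
\epsilon_t=\zeta_t\big(\eta+B_th(\underline\zeta_t)\big)^{1/2}.
\]
This is a finitely dependent martingale difference with variance one, moments
of all orders and a positive density.

On $\{B_0>0\}$ we have
$Z_0=\sqrt\eta\,\underline\Lambda\,\underline\zeta_0+\sum_{j>r}\Lambda_j\epsilon_{-j}$.
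Given $(V_t)$, the last sum is independent of $\underline\zeta_0$ and centered,
with covariance $\sum_{j>r}(\eta+B_{-j})\Lambda_j\Lambda_j'$. Therefore
\[
I=4\E[\epsilon_0^2Z_0Z_0']
=4(1-\eta)\underline\Lambda\Sigma\underline\Lambda'+M_0,\qquad
M_0=2\eta J+4\sum_{j>r}\E[B_0(\eta+B_{-j})]\Lambda_j\Lambda_j' .
\]
The matrix $M_0$ does not depend on $\Sigma$, and its norm is at most
$K(\eta+1/l)$. Choose $\eta$ and $l$ so that $M-M_0$ is positive definite.
Since $\underline\Lambda$ has rank $k$, some positive definite $\Sigma$ then
gives $I=M$. \qed

\subsection{Proof of Theorem \ref{small}}\label{p2}

Put $\lambda_j=v'\Lambda_j$. Then $\Omega_{kk}=4\Q(\lambda,\lambda)$ and
$|\lambda_j|\sim v_k/j$.

\step{Step 1: lower bounds.}
If $C_4\le C$, apply \eqref{key} with $N=\lceil e^{KC}\rceil$, where $K$ is so
large that the numerator exceeds $1$. This gives the second lower bound.

Let the noise be $m$-dependent. If $\max(j,l)>3m$, two consecutive points of
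$\{0,-j,h,h-l\}$ are more than $m$ apart, so $\mathcal K_{jl}=0$. With
$f_j=\lambda_j\mathbf 1_{j\le3m}$ we obtain
\[
\Q(\lambda,\lambda)=\Q(f,f)+\sum_{j>3m}\lambda_j^2\ge\frac1{Km}.
\]

\step{Step 2: a noise that corrects its own score.}
Let $h$ be the first index with $\lambda_h\ne0$, and let $(\xi_t)$ be
independent symmetric signs. For $m\ge2$ define
\[
r_t=\xi_t\sum_{j=1}^m\lambda_j\xi_{t-j},\qquad
\tau_t=-\frac1{m\lambda_h}\sum_{u=1}^mr_{t-h-u},\qquad
y_t=\xi_{t-h}\tau_t,\qquad\epsilon_t=\xi_t+y_t .
\]
The $r_t$ are orthogonal, so $\|y_t\|_2^2=\|\tau_t\|_2^2\le K/m$. Each $y_t$ is
a combination of products of three distinct signs with largest index $t-h$.
Hence $(\epsilon_t)$ is centered and uncorrelated. It is also bounded and
$(2m+h)$-dependent. Its variance is at least one, so normalizing it only
decreases the quantities bounded below.

We have
\[
\epsilon_t\lambda(L)\epsilon_t=(r_t+\lambda_h\tau_t)
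+\xi_t\Big(\sum_{j>m}\lambda_j\xi_{t-j}+\lambda(L)y_t\Big)
+\xi_{t-h}\tau_t\big(\lambda(L)\epsilon_t-\lambda_h\xi_{t-h}\big).
\]
The first term is $r_t$ minus an average of its lags, so its partial sums are
bounded. The second is a martingale difference with variance at most $K/m$. In
the third, the factor multiplying $\xi_{t-h}$ depends only on the $\xi_u$ with
$u<t-h$, so this too is a martingale difference. Bonami's inequality \cite{Bon}
states that $\|V\|_4\le3^{j/2}\|V\|_2$ for a polynomial $V$ of degree $j$ in
the signs. With the Cauchy--Schwarz inequality, it bounds the variance of the
third term by $K/m$. Thus $\Omega_{kk}\le K/m$, which gives the first upper
bound.

\step{Step 3: this noise has $C_4\le K\log m$.}
Expand the $\epsilon_t$ in the monomials $\xi_A=\prod_{i\in A}\xi_i$. Each set
$A$ occurs for at most one $t$; call the modulus of its coefficient its weight.
Singletons have weight $1$. The triple $\{t-h,\,t-h-u,\,t-h-u-j\}$, with
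$1\le u,j\le m$, has weight at most $K/(mj)$. Summing over the parameters that
remain free, we find:
\begin{itemize}
\item a given triple has weight at most $K/m$;
\item the triples containing two given points have total weight at most $K$;
\item the triples containing a given point have total weight at most $K\log m$.
\end{itemize}
A cumulant $\cum(\xi_{A_1},\dots,\xi_{A_4})$ has modulus at most $4$. It
vanishes unless every point is covered an even number of times and the
intersection graph of the four sets is connected. So $C_4/4$ is at most the sum
of the products of weights over such quadruples, taken up to translation. Up to
a constant factor we may reorder the sets. We put the triples first, fix the
largest point of $A_1$, and distinguish cases by the number of triples.
\begin{itemize}
\item \emph{None.} The four singletons coincide, and the contribution is $1$.
\item \emph{One.} The singletons are the points of $A_1$, which gives
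$K\log m$.
\item \emph{Two.} The set $A_2$ contains two points of $A_1$, and the
singletons lie in $A_1\cup A_2$. This gives $K\log m$.
\item \emph{Three.} The singleton is determined by the triples, and
$|A_1\triangle A_2|$ is $2$ or $4$. In the first case $A_2$ contains two points
of $A_1$ and $A_3\supset A_1\triangle A_2$, which gives $K\log m$. In the
second, $A_2$ meets $A_1$ and $A_3\subset A_1\triangle A_2$, which gives
$K(\log m)^2/m$.
\item \emph{Four.} Order the sets so that each of $A_2$ and $A_3$ meets an
earlier one. As $A_4$ is determined by the others, we get $K(\log m)^3/m$.
\end{itemize}
Hence $C_4\le K\log m$. Taking $m=\lfloor e^{C/K}\rfloor$ in Step 2 gives the
second upper bound. \qed

\subsection{Proof of Proposition \ref{RS}}\label{p3}

We use the Rudin--Shapiro words \cite{Rud}. Let $A_0=B_0=(1)$,
$A_{l+1}=(A_l,B_l)$ and $B_{l+1}=(A_l,-B_l)$. Read as polynomials, they satisfy
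$|A_l|^2+|B_l|^2=2^{l+1}$ on the unit circle. So the sum of the entries of each
word is at most $2^{(l+1)/2}$ in modulus, and the autocorrelations of $A_l$ and
$B_l$ at any nonzero lag are opposite.

The two-sided sequences all of whose finite segments occur in some $A_l$ form a
nonempty compact shift invariant set. Let $(\epsilon_t)$ be distributed
according to an ergodic invariant measure on it. A segment of length $n$ splits
into words $\pm A_l,\pm B_l$, at most two for each $l\le\log_2n$. Its sum is
therefore at most $K\sqrt n$ in modulus, and $\E\epsilon_0=0$.

In $\sum_{t=1}^n\epsilon_tf(L)\epsilon_t$, with $f_0=0$, cut each of these
words of length at least two in half. The contributions of the pairs of indices
inside one half and inside the other half cancel. There remain
$\mathrm O(\log n)$ terms of the form
\[
\sum_{u\le t_0<t\le t_1}f_{t-u}\epsilon_u\epsilon_t,\qquad t_1-t_0\le n .
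\]
Such a term is bounded if $\sum j|f_j|<\infty$. This proves {\bf (A0)}, by
taking $f=z^j$ and expectations, and it handles the first $p+q$ coordinates of
$S_n$. For $f_j=1/j$ the term equals
\[
\int_0^1\Big(\sum_{t_0<t\le t_1}\epsilon_tx^{t-t_0-1}\Big)
\Big(\sum_{u\le t_0}\epsilon_ux^{t_0-u}\Big)dx .
\]
By Abel summation, the first factor is at most
$K\min\{\sqrt n,(1-x)^{-1/2}\}$ in modulus. The second factor and its partial
sums are at most $K(1-x)^{-1/2}$. The integral is thus $\mathrm O(\log n)$.
\qed

\subsection{Proof of Theorem \ref{rate}}\label{p4}

From now on the noise is admissible and $d=d_0$. Put $\te_t=\te_t(\theta_0)$
for $t\ge1$ and $\te_t=0$ for $t\le0$. Let $\delta_t=\epsilon_t-\te_t$ for
$t\in\Z$. Every $\delta_t$ lies in the closed span of
$\{\epsilon_u:u\le0\}$. Godet \cite{God} showed that $\E\delta_t^2$ is of order
$1/t$ for fractional noise with $d>0$. We need the following more precise
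statement.

\begin{lemme}\label{delta}
The families $(\delta_t)_{t\in\Z}$ and $(\te_t)_{t\in\Z}$ are Bessel. For each
$j\ge0$,
\[
t\,\E\delta_t\delta_{t-j}\xrightarrow[t\to\infty]{}
\kappa:=\frac{d\tan(\pi d)}\pi .
\]
\end{lemme}
\begin{proof}
Let $\pi_j$ and $\phi_j$ be the coefficients of $(1-z)^d$ and $(1-z)^{-d}$, and
let $Y_t=(1-L)^{-d}\epsilon_t=(a/b)(L)X_t$. Truncating the filter $a/b$ at lag
$t-1$ changes $Y_t$ by an exponentially small amount in $\mathbb L^2$. Hence,
for $t\ge1$,
\[
\delta_t=\delta_t^0+\delta_t^1,\qquad
\delta_t^0=\epsilon_t-\sum_{j<t}\pi_jY_{t-j},\qquad
\|\delta_t^1\|_2\le Kt^{-1-d}.
\]
The last bound is square summable and is $\mathrm o(t^{-1/2})$, so it suffices
to study $\delta^0$. If $d=0$ it vanishes. Let $d\ne0$.

Fix $N\ge t$ and put $u_j=j\pi_j(N-j+1)\phi_{N-j+1}$. The recursions
$(j+1)\pi_{j+1}=(j-d)\pi_j$ and $(j+1)\phi_{j+1}=(j+d)\phi_j$ give
$u_{j+1}-u_j=-dN\pi_j\phi_{N-j}$. The coefficient of $\epsilon_{t-N}$ in
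$\delta_t^0$ is $-\sum_{j<t}\pi_j\phi_{N-j}=u_t/(dN)$. Thus
\[
\delta_t^0=\sum_{i\ge1}D_{ti}\,\epsilon_{1-i},\qquad
D_{ti}=\frac{t\pi_t\,i\phi_i}{d\,(t+i-1)} .
\]
Recall that $t\pi_t\sim t^{-d}/\Gamma(-d)$, $i\phi_i\sim i^d/\Gamma(d)$ and
$d\,\Gamma(d)\Gamma(-d)=-\pi/\sin(\pi d)$. In particular
$|D_{ti}|\le K(i/t)^d/(t+i)$. Since $|d|<1/2$, it follows that
\[
\sum_i|D_{ti}|i^{-1/2}\le Kt^{-1/2},\qquad\sum_t|D_{ti}|t^{-1/2}\le Ki^{-1/2}.
\]
By Schur's test, $D$ is bounded on $\ell^2$, which gives the Bessel property.
Finally, by dominated convergence of Riemann sums,
\[
t\sum_iD_{ti}D_{t-j,i}\longrightarrow
\frac{\sin^2(\pi d)}{\pi^2}\int_0^\infty\frac{y^{2d}}{(1+y)^2}\,dy
=\frac{\sin^2(\pi d)}{\pi^2}\,\frac{2\pi d}{\sin(2\pi d)}=\kappa .\qedhere
\]
\end{proof}

It follows that $\|\delta_{s-j}\|_2\le K\sqrt{(1+j)/s}$ for all $s\ge1$ and
$j\ge0$. Consequently
\begin{equation}\label{fd}
\|f(L)\delta_s\|_2+\Big\|\sum_{j<s}f_j\delta_{s-j}\Big\|_2=
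\begin{cases}
\mathrm O(s^{-1/2})&\text{if $f$ decays exponentially},\\
\mathrm o(1)&\text{if }f\in\ell^2 .
\end{cases}
\end{equation}
For the second case, approximate $f$ by a finitely supported sequence and use
the Bessel property.

Let $G_t(\theta)=\sum_{s=1}^t\partial_\theta\te_s^2(\theta)$, and let
$\dot G_t(\theta)$ be its Jacobian matrix.

\begin{lemme}\label{gen}
We have $\|G_t(\theta_0)-S_t\|_2=\mathrm o(\sqrt t)$,
$\|\dot G_t(\theta_0)-tJ\|_2=\mathrm o(t)$, $\hat J_n\to J$ in probability, and
\begin{equation}\label{taylor}
\max_{t\le n}\|G_t(\hat\theta_n)-G_t(\theta_0)-\dot G_t(\theta_0)\Delta_n\|
=\mathrm O_\PP(1).
\end{equation}
\end{lemme}
\begin{proof}
Multiplying power series gives
$\te_s(\theta)=(\psi_\theta/\psi_{\theta_0})(L)\te_s$. Hence
$\partial_\theta\te_s(\theta_0)=\Lambda(L)\te_s$ and
\begin{equation}\label{split}
G_t(\theta_0)-S_t=-2\sum_{s=1}^t\epsilon_s\Lambda(L)\delta_s
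-2\sum_{s=1}^t\delta_s\Lambda(L)\te_s .
\end{equation}
We argue coordinatewise. The first sum is centered, and its variance is
$\mathrm o(t)$ by Lemma~\ref{var} and \eqref{fd}. In the second sum only lags
below $t$ occur, so $(\Lambda(L)\te_s)_{s\le t}$ is Bessel with bound
$K\log t$. Its variance is therefore $\mathrm O(\log^3t)$. Its mean is
$\mathrm o(\sqrt t)$, because
\begin{equation}\label{mean}
\E[\delta_s\Lambda(L)\te_s]=-\sum_{j<s}\Lambda_j\E\delta_s\delta_{s-j}
\end{equation}
is $\mathrm o(s^{-1/2})$ by \eqref{fd}. This proves the first claim.

Each entry of $\dot G_t(\theta_0)/2$ is the sum of two expressions
\begin{equation}\label{fg}
\sum_{s=1}^t\big(f(L)\te_s\big)\big(g(L)\te_s\big).
\end{equation}
In one of them $f$ and $g$ are coordinates of $\Lambda$. In the other $f=1$ and
$g$ is a second derivative of $\psi_\theta/\psi_{\theta_0}$ at $\theta_0$, so
that $g\in\ell^2$ and $g_0=0$. By \eqref{fd} and the $\mathbb L^4$ bound of
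Lemma~\ref{var}, replacing $\te$ by $\epsilon$ changes \eqref{fg} by
$\mathrm o(t)$ in $\mathbb L^2$. By the mean ergodic theorem, \eqref{fg} is then
$t\sum f_jg_j+\mathrm o(t)$ in $\mathbb L^2$. This proves the second claim.

Let $\mathcal V$ be a small ball centered at $\theta_0$. On $\mathcal V$, every
$\theta$-derivative of $\psi_\theta/\psi_{\theta_0}$ of fixed order is bounded
in the unit disk by $K|1-z|^{-1/3}$. Its coefficients are therefore bounded in
$\ell^2$. As $(\te_s)$ is Bessel, the corresponding derivative of
$\te_s(\theta)$ is bounded in $\mathbb L^2$, uniformly in $s$ and
$\theta\in\mathcal V$. Sobolev's inequality on $\mathcal V$ now yields
\[
\sup_s\E\sup_{\theta\in\mathcal V}\|\partial_\theta^j\te_s(\theta)\|^2<\infty,
\qquad j=0,1,2,3 .
\]
Since $\Delta_n=\mathrm O_\PP(n^{-1/2})$ by \eqref{clt}, Taylor's formula gives
\eqref{taylor} and
\begin{equation}\label{Jhat}
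\hat J_n=\frac2n\sum_{s=1}^n(\Lambda(L)\te_s)(\Lambda(L)\te_s)'
+\mathrm O_\PP(n^{-1/2}).
\end{equation}
With our estimate of \eqref{fg}, this shows that $\hat J_n\to J$.
\end{proof}

\begin{lemme}\label{deg}
Let $\Omega x=0$ and $c=J^{-1}x$. Then
\begin{gather*}
\|c'S_t\|_2=\mathrm O(1),\qquad
\|c'G_t(\theta_0)-\beta(x)\log t\|_2=\mathrm o(\log t),\\
\|c'\dot G_t(\theta_0)-tx'\|_2=\mathrm O(\sqrt t),\qquad
c'(\hat J_n-J)=\mathrm O_\PP(n^{-1/2}).
\end{gather*}
\end{lemme}
\begin{proof}
By Theorem~\ref{range}, $c_k=0$. So $\lambda=c'\Lambda$ has exponentially
decaying coefficients, and $\beta(x)=2\kappa\sum_j\lambda_j$ by \eqref{Lambda}.

For $h\ge1$, the autocovariance of $(c'H_t)$ is
$\varrho(h)=4\sum_{j,l\ge1}\lambda_j\lambda_l
\E[\epsilon_{-j}\epsilon_0\epsilon_{h-l}\epsilon_h]$. Split the four indices at
their largest gap, which is at least $h/3$. Either one group is a single index,
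or the right group consists of two distinct indices. In both cases one of the
two products has mean zero. Davydov's covariance inequality \cite{Dav} then
bounds the expectation by
$K\alpha(\lceil h/3\rceil)^{\nu/(4+\nu)}\|\epsilon_0\|_{4+\nu}^4$. Thus
$\sum_{h\in\Z}|h\varrho(h)|<\infty$ by {\bf (A4)}. As
$\sum_{h\in\Z}\varrho(h)=c'Ic=0$,
\[
\Var(c'S_t)=-\sum_{h\in\Z}\min(|h|,t)\varrho(h)=\mathrm O(1).
\]

Next multiply \eqref{split} by $c'$. The families $(\epsilon_s)$ and
$(\lambda(L)\te_s)$ are Bessel, so both sums have variance $\mathrm O(\log t)$
by Lemma~\ref{var} and \eqref{fd}. By \eqref{mean}, Lemma~\ref{delta} and
dominated convergence,
$s\,\E[\delta_s\lambda(L)\te_s]\to-\kappa\sum_j\lambda_j$. Summing over $s$
proves the second claim.

The entries of $c'\dot G_t(\theta_0)$ only involve expressions \eqref{fg} with
$f=\lambda$ or $f=1$. For these, Lemma~\ref{var} gives a variance
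$\mathrm O(t)$. The $\delta$'s are orthogonal to $\epsilon_1,\epsilon_2,\dots$,
so the mean of the $s$-th term is
\[
\sum_{j<s}f_jg_j+\E\Big[\sum_{j<s}f_j\delta_{s-j}\sum_{j<s}g_j\delta_{s-j}\Big]
=\sum_{j\ge0}f_jg_j+\mathrm O(s^{-1/2}).
\]
This proves the third claim and, with \eqref{Jhat}, the fourth.
\end{proof}

\paragraph{End of the proof of Theorem \ref{rate}.}
For a sequence $(r_t)_{t\le n}$ put
$[r]_n^2=\|r_n\|^2+n^{-1}\sum_{t=1}^n\|r_t\|^2$. Note that
$n^{-1}\sum_{t\le n}\log^2(t/n)$ is bounded. Combining \eqref{taylor},
Lemma~\ref{deg} and $\Delta_n=\mathrm O_\PP(n^{-1/2})$, we obtain
\begin{equation}\label{exp}
c'G_t(\hat\theta_n)=\beta(x)\log n+t\,x'\Delta_n+r_t,\qquad
[r]_n=\mathrm o_\PP(\log n).
\end{equation}
By {\bf (A3)} and \eqref{clt}, $G_n(\hat\theta_n)=0$ with probability tending
to one. Taking $t=n$ in \eqref{exp} proves the theorem. \qed

\subsection{Proofs of Theorem \ref{sn} and Corollary \ref{fail}}\label{p5}

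We work on the event $G_n(\hat\theta_n)=0$. There the $\hat H_t$ have sample
mean zero, so
\begin{equation}\label{T}
T_n(x)=\frac{(n\,x'\Delta_n)^2}
{n^{-1}\sum_{t=1}^n\big(x'\hat J_n^{-1}G_t(\hat\theta_n)\big)^2}.
\end{equation}
Lemma~\ref{gen} gives $G_t(\hat\theta_n)=S_t+tJ\Delta_n$ up to a remainder that
is $\mathrm o_\PP(\sqrt n)$ for $[\,\cdot\,]_n$. Taking $t=n$ and substituting,
\begin{equation}\label{bridge}
n\Delta_n=-J^{-1}S_n+\mathrm o_\PP(\sqrt n),\qquad
G_t(\hat\theta_n)=S_t-\frac tnS_n+r_t,\qquad[r]_n=\mathrm o_\PP(\sqrt n).
\end{equation}
In particular $[G(\hat\theta_n)]_n=\mathrm O_\PP(\sqrt n)$.

\step{Proof of (i).}
Let $B_n(u)=x'J^{-1}S_{\lceil nu\rceil}/\sqrt{n\,x'\Omega x}$ for $u\in[0,1]$.
We use the invariance principle for a centered stationary sequence with positive
long-run variance, a moment of order $2+\eta$ and
$\sum_h\alpha(h)^{\eta/(2+\eta)}<\infty$ \cite{Her}. By {\bf (A4)} it applies,
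with $\eta=\nu/2$, when $\Lambda$ is truncated at a large lag $l$. By
Lemma~\ref{var}, the discarded part of $B_n(u)$ has second moment at most
$K\sum_{j>l}\|\Lambda_j\|^2$, uniformly in $n$ and $u$. Letting $l\to\infty$, we
see that $(B_n,B_n(1))$ converges in law to $(B,B(1))$ in
$L^2[0,1]\times\R$. Then \eqref{T}, \eqref{bridge} and the continuous mapping
theorem give $T_n(x)\to\mathcal U_1$. If $x'v\ne0$, then $\Omega x\ne0$ by
Theorem~\ref{range}.

\step{Proof of (ii).}
With $c=J^{-1}x$, Lemma~\ref{deg} gives
\[
x'\hat J_n^{-1}=c'+c'(J-\hat J_n)\hat J_n^{-1}=c'+\mathrm O_\PP(n^{-1/2}).
\]
Since $[G(\hat\theta_n)]_n=\mathrm O_\PP(\sqrt n)$, it follows from \eqref{exp}
and Theorem~\ref{rate} that
\[
x'\hat J_n^{-1}G_t(\hat\theta_n)=\beta(x)\Big(1-\frac tn\Big)\log n+r_t,
\qquad[r]_n=\mathrm o_\PP(\log n).
\]
Hence $T_n(x)\to1/\int_0^1(1-u)^2du=3$ in probability.

For $W_n$, observe that
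$n\,x'P_nx=n^{-1}\sum_{t\le n}(c'S_t-\frac tnc'S_n)^2=\mathrm O_\PP(1)$ by
Lemma~\ref{deg}. The Cauchy--Schwarz inequality and Theorem~\ref{rate} give
\[
W_n\ge\frac{(n\,x'\Delta_n)^2}{n\,x'P_nx}\xrightarrow[n\to\infty]{\PP}\infty .
\]

\step{Proof of Corollary \ref{fail}.}
Take the noise given by Theorem~\ref{range}(i) for $\Omega_0=vv'$. Let $c$ be
the first vector of the canonical basis and $x=Jc$. Then $x'v=c_k=0$, so
$\Omega x=0$, and $\beta(x)\ne0$ because $d_0\ne0$. By part (ii),
$W_n\to\infty$. Also $\hat W_n\ge T_n(x)$, so $\PP(\hat W_n\le2)\to0$. But
$\PP(\mathcal U_k<2)>0$, since $B(1)$ is independent of the bridge and has a
positive density. \qed

\begin{thebibliography}{99}\small
\bibitem{BBES} S. Ben Hariz, A. Brouste, Y. Esstafa and M. Soltane. Fast
calibration of weak FARIMA models. arXiv:2206.09982, 2022.
\bibitem{Bon} A. Bonami. \'Etude des coefficients de Fourier des fonctions de
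$L^p(G)$. \emph{Ann. Inst. Fourier} 20 (1970), 335--402.
\bibitem{BCF} Y. Boubacar Ma\"inassara, M. Carbon and C. Francq. Computing and
estimating information matrices of weak ARMA models. \emph{Comput. Statist.
Data Anal.} 56 (2012), 345--361.
\bibitem{BES} Y. Boubacar Ma\"inassara, Y. Esstafa and B. Saussereau.
Estimating FARIMA models with uncorrelated but non-independent error terms.
arXiv:1910.07213. Theorem numbers refer to the arXiv text.
\bibitem{Dav} Yu. A. Davydov. Convergence of distributions generated by
stationary stochastic processes. \emph{Theory Probab. Appl.} 13 (1968),
691--696.
\bibitem{DL} P. Doukhan and J. Le\'on. Cumulants for stationary mixing random
sequences and applications to empirical spectral density. \emph{Probab. Math.
Statist.} 10 (1989), 11--26.
\bibitem{FZ} C. Francq and J.-M. Zako\"ian. Estimating linear representations
of nonlinear processes. \emph{J. Statist. Plann. Inference} 68 (1998),
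145--165.
\bibitem{God} F. Godet. Linear prediction of long-range dependent time series.
arXiv:math/0702485, 2007.
\bibitem{GJ} C. W. J. Granger and R. Joyeux. An introduction to long-memory
time series models and fractional differencing. \emph{J. Time Ser. Anal.} 1
(1980), 15--29.
\bibitem{Her} N. Herrndorf. A functional central limit theorem for weakly
dependent sequences of random variables. \emph{Ann. Probab.} 12 (1984),
141--153.
\bibitem{Hos} J. R. M. Hosking. Fractional differencing. \emph{Biometrika} 68
(1981), 165--176.
\bibitem{Lin} T. Lindvall. \emph{Lectures on the Coupling Method}. Wiley, New
York, 1992.
\bibitem{Lob} I. N. Lobato. Testing that a dependent process is uncorrelated.
\emph{J. Amer. Statist. Assoc.} 96 (2001), 1066--1076.
\bibitem{McL} A. I. McLeod. Necessary and sufficient condition for nonsingular
Fisher information matrix in ARMA models. arXiv:1611.01387.
\bibitem{RG} C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root
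convergence for SDE models. \emph{Oper. Res.} 63 (2015), 1026--1043.
\bibitem{RT} J. P. Romano and L. A. Thombs. Inference for autocorrelations
under weak assumptions. \emph{J. Amer. Statist. Assoc.} 91 (1996), 590--600.
\bibitem{Rud} W. Rudin. Some theorems on Fourier coefficients. \emph{Proc.
Amer. Math. Soc.} 10 (1959), 855--859.
\bibitem{Shao} X. Shao. Nonstationarity-extended Whittle estimation.
\emph{Econometric Theory} 26 (2010), 1060--1087.
\bibitem{ShaoSN} X. Shao. A self-normalized approach to confidence interval
construction in time series. \emph{J. R. Stat. Soc. Ser. B} 72 (2010),
343--366.
\end{thebibliography}

\end{document}
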